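# A complexity gap between robust projection and conditional central estimation for errors-in-variables models of fixed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we compare the two set-membership estimators that Cerone, Lasserre, Piga and Regruto treat as instances of one min-max problem. We consider linear errors-in-variables models with interval noise bounds, fix the model order, and let the rational data record grow. The robust projection estimate over an explicitly described semialgebraic class is shown to be exactly computable in polynomial time. The key fact is that its value function is the maximum of polynomially many polynomials. By contrast, the decision problem for the Euclidean conditional Chebyshev center is $\Sigma_2^p$-complete, both over explicit classes and over the feasible parameter set. This holds already for second-order models with unit noise bounds and no prior information. Moreover, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, circuits of polynomial size cannot evaluate its value function to a prescribed number of bits. For first-order models both problems are solvable in quasi-polynomial time. The hard instances lie near a pole-zero cancellation and have exponentially large dynamic range.

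## I. INTRODUCTION

Set-membership identification assumes that measurement errors satisfy known bounds. The parameters compatible with these bounds and with the data form the *feasible parameter set* (FPS); see [2] for an overview. When a single model is needed, one is selected from a class $\mathcal M$ by a worst-case criterion.

Two such criteria are studied in [1]. The *conditional Chebyshev center* (see also [3]) minimizes the largest distance to a feasible parameter. The *robust projection estimate* minimizes the largest regression error that admissible noise can produce. Since both are polynomial min-max problems, they are handled in [1] by the same two-stage procedure. The first stage replaces the inner maximum by a polynomial, and the second minimizes that polynomial over $\mathcal M$.

In this work we ask whether the two estimators are equally hard when the model order is fixed and only the record grows. If the errors in different regressors vary independently, the FPS is a polyhedron in each orthant [4], and a fixed number of parameters makes both problems tractable. In a dynamic model, however, each noise sample enters several equations, and practical methods rely on outer approximations [5], [6]. The hardness results for Chebyshev centers [7] and worst-case residuals [8] do not answer the question, because they let the dimension or the perturbation structure vary.

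For linear models of any fixed order $n\ge2$, the decision problems defined in Section II have the following complexity.

| Class $\mathcal M$ | Robust projection | Euclidean conditional center |
|---|---|---|
| explicit, closed and convex | in $\mathsf P$ | $\mathsf{coNP}$-complete |
| explicit | in $\mathsf P$ | $\Sigma_2^p$-complete |
| the FPS | $\mathsf{NP}$-complete | $\Sigma_2^p$-complete |

The main results are the polynomial algorithm and the two $\Sigma_2^p$-completeness statements. Hardness needs no prior information when $n=2$, and uses a linear prior when $n>2$. Thus robust projection admits an exact first stage of polynomial size. The conditional center cannot be computed in polynomial time even with a mixed-integer linear solver as an oracle, unless the polynomial hierarchy collapses.

The algorithm belongs to parametric dynamic programming. It uses Gusfield's halving argument (see [10]) and polytope propagation [12]. Polynomial bounds for graphs of bounded width are known for one parameter [9]. For several parameters see [10], [13] and [11], which also discusses work of Chillara, Gajjar and Raja. We prove the bound needed here with the lexicographic argument from the proof of the fractional Helly theorem [14, Sec. 8.1].

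The hardness proof adapts the folding construction of Ben-Tal and Nemirovski [15] and the tent-map approximation of the parabola [16]. Encoding many Boolean choices through one nonconvex quadratic goes back to [17]; a recent single-variable encoding is [18]. The use of congruences comes from [19], and its use for quantified problems in fixed dimension from [20]. Our task is to realize such constructions, in an undistorted Euclidean plane, using only the data of one time-invariant second-order equation.

Section II formulates the problems. Section III proves the results, and Section IV gives two examples. The construction of the data record is postponed to the Appendix.

## II. PROBLEM FORMULATION

### A. Models and data

Let $f$ be a fixed rational polynomial, let $n\ge1$, and let $\theta\in\mathbb R^\ell$. We consider
$$w_t=f(\theta,w_{t-1},\dots,w_{t-n},x_t,\dots,x_{t-n}),\qquad t=n+1,\dots,N,\tag{1}$$
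$$u_t=x_t+\xi_t,\quad y_t=w_t+\eta_t,\quad |\xi_t|\le\Delta\xi_t,\quad|\eta_t|\le\Delta\eta_t,\qquad t=1,\dots,N.\tag{2}$$
The *linear model of order $n$* has $\theta=(a_1,\dots,a_n,b_0,\dots,b_n)$ and
$$f=-\sum_{i=1}^na_iw_{t-i}+\sum_{i=0}^nb_ix_{t-i}.$$

A *record* is a list of rational numbers $u_t,y_t,\Delta\xi_t,\Delta\eta_t$, written in binary. A set is *explicit* if it is given by a Boolean combination of rational polynomial inequalities, with polynomials written densely. Given an explicit prior set $\mathcal P_\theta$, the FPS $\mathcal D_\theta$ consists of the $\theta\in\mathcal P_\theta$ for which (1)–(2) has a solution. "No prior" means $\mathcal P_\theta=\mathbb R^\ell$.

### B. The two estimation problems

Fix an integer $p\ge1$. The regression error is
$$e_t=y_t-f(\theta,y_{t-1}-\eta_{t-1},\dots,y_{t-n}-\eta_{t-n},u_t-\xi_t,\dots,u_{t-n}-\xi_{t-n}).$$
Up to taking powers, the value functions of [1] are
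$$J_r(\theta)=\max_{\xi,\eta}\sum_{t=n+1}^N|e_t|^p,\qquad J_c(\theta)=\sup_{\nu\in\mathcal D_\theta}\|\theta-\nu\|_2^2,$$
where the maximum is over the noise bounds in (2), and $\sup\emptyset=-\infty$.

The class $\mathcal M$ is either explicit or equal to $\mathcal D_\theta$. Given a rational $J_0$, we ask:

- **Problem R.** Is there $\theta\in\mathcal M$ with $J_r(\theta)\le J_0$?
- **Problem C.** Is there $\theta\in\mathcal M$ with $J_c(\theta)\le J_0$?

We use three standard facts. The first two concern a fixed number of real variables [21, Chs. 11, 13, 14].

**(F1)** Quantifier elimination, listing the realizable sign patterns of given polynomials, and finding an algebraic point in a nonempty explicit set take polynomial time.

**(F2)** A nonempty set defined by any number of integer polynomials of degree at most $d$ and coefficient size at most $b$ contains an algebraic point of description size polynomial in $d$ and $b$.

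**(F3)** Given a 3-CNF formula $\varphi(\mathbf x,\mathbf y)$, it is $\Sigma_2^p$-complete to decide whether $\varphi(\mathbf x,\cdot)$ is unsatisfiable for some $\mathbf x$ [22].

## III. COMPLEXITY OF THE TWO ESTIMATORS

The analysis rests on two observations.

1. In $J_r$ the noise ranges over a box. A worst case is therefore a sequence of signs, that is, a path in a graph of bounded width.
2. In $J_c$ the noise must also satisfy the model equations. At order two, each new sample can then double the number of edges of the set of feasible states.

### A. An exact first stage for robust projection

A choice of one set from each of several families is called *consistent* if the chosen sets have a common point.

**Lemma 1.** Consider $2k$ finite families of convex subsets of $\mathbb R^k$, the sets within each family being pairwise disjoint. If every $k$ of the families admit at most $V$ consistent choices, then all $2k$ admit at most $4^kV$.

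*Proof.* Pick a common point for each consistent choice from all the families. Replace each set by the convex hull of the picked points that it contains. The sets become compact, while the hypothesis and the choices being counted are preserved.

Let $z$ be the lexicographically least common point of a consistent choice. The points lexicographically smaller than $z$ form a convex set that misses the intersection of the chosen sets. By Helly's theorem it misses the intersection of some $k$ of them. These $k$ sets determine $z$ as their least common point, and $z$ determines the whole choice by disjointness. Hence there are at most $\binom{2k}{k}V$ choices. ∎

**Lemma 2.** Fix $k$ and $\omega$. Consider a layered graph with $N$ layers of arcs, at most $\omega$ nodes per layer, no parallel arcs, and arc weights in $\mathbb Q^k$. The convex hull of the weights of the paths from the first layer to the last has $N^{O(k\log 2\omega)}$ vertices. They can be listed in polynomial time.

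*Proof.* Add layers of zero weight so that $N$ is a power of two. A *block of level $h$* is a dyadic interval of $2^h$ arc layers. Let $P_I^{ij}$ be the convex hull of the weights of the paths that cross block $I$ from node $i$ to node $j$; empty hulls are ignored. If $I',I''$ are the halves of $I$, then
$$P_I^{ij}=\operatorname{conv}\bigcup_m\big(P_{I'}^{im}+P_{I''}^{mj}\big).\tag{3}$$

Given a list of blocks, prescribe a vertex of each of their polytopes. Consider the directions $z\in\mathbb R^k$ for which every prescribed vertex is the unique maximizer of $c\mapsto z^Tc$ on its polytope. If this set is nonempty, call it a *cell* of the list. Cells are open, convex and disjoint, and their union is dense. The cells of a list correspond to the consistent choices of cells of its members.

Let $V_h$ be the largest number of cells of a list of $k$ blocks of level $h$, with repetitions allowed. Then $V_0=1$.

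Take $k$ blocks of level $h+1$. By Lemma 1, the list of their $2k$ halves has at most $4^kV_h$ cells. On any one of these cells, (3) leaves at most $\omega$ fixed candidates for the maximizer on each $P_I^{ij}$. Distinct candidates tie on at most $k\omega^4$ hyperplanes in total. These hyperplanes cut the cell into at most
$$\sum_{i\le k}\binom{k\omega^4}{i}\le(3\omega^4)^k$$
open regions, on each of which all maximizers are unique and constant. By density, every cell of the original list contains such a region. Therefore
$$V_{h+1}\le(12\omega^4)^kV_h .$$

Each vertex of $P_I^{ij}$ is prescribed by some cell, so $h=\log_2N$ gives the bound. To list the vertices, apply (3) upwards and discard non-vertices by linear programming. All vertices are path weights and hence have polynomial size. ∎

**Theorem 1.** Suppose that the fixed polynomial $f$ is affine in each signal argument separately; its dependence on $\theta$ is unrestricted. Then one can compute, in polynomial time, $N^{O(1)}$ polynomials of bounded degree whose maximum equals $J_r$ on $\mathbb R^\ell$. For explicit $\mathcal M$, Problem R is in $\mathsf P$, and a minimizer can be computed exactly in polynomial time whenever one exists.

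*Proof.* The sum $\sum|e_t|^p$ is convex in each noise sample separately. Its maximum is therefore attained at a vertex of the noise box. Also $|e_t|^p=\max_{\varsigma=\pm1}(\varsigma e_t)^p$.

Let a node of layer $t$, for $n\le t\le N$, specify the signs of $\xi_i,\eta_i$ for $t-n<i\le t$, and one further sign $\varsigma_t$. Join nodes of consecutive layers if they agree on their shared samples. The width is $2^{2n+1}$.

An arc into layer $t$ determines $(\varsigma_te_t)^p$ as a polynomial in $\theta$. Take its coefficient vector, which has fixed dimension, as the weight of the arc. If $z(\theta)$ is the corresponding vector of monomials, then $J_r(\theta)$ is the maximum of $z(\theta)^Tc$ over all path weights $c$. Only the vertices of their convex hull are needed, and Lemma 2 lists them. The last assertion follows from (F1). ∎

**Remark 1.** For the linear model and $p=2$, the number of polynomials is $N^{O(n^3)}$. We do not claim that the algorithm is faster in practice than the relaxations of [1].

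### B. Feasible sets of second-order models

Let $q$ be the forward shift. We write a second-order model as $A(q)w=B(q)x$, where $A=q^2+a_1q+a_2$ and $B=b_0q^2+b_1q+b_2$. For $\kappa>0$ and $\sigma\in\mathbb R^2$, let $\theta_\kappa(\sigma)$ be the model
$$A=(q-\gamma)(q-\tfrac12),\qquad B=(q-\gamma)(q+\tfrac12)+\kappa\sigma_1,\qquad\gamma=\tfrac14+\kappa\sigma_2.\tag{4}$$

For $m\ge1$, let $Z_m$ be the set of odd multiples of $2^{-m}$ in $(0,2)$, and put
$$F_m(\phi)=\max_{z\in Z_m}\big(z\phi-\tfrac12z^2\big)=\tfrac12\phi^2-\tfrac12\operatorname{dist}(\phi,Z_m)^2 .$$
A *test* is a function with rational coefficients of the form
$$G(\sigma)=F_m(\phi_0+\phi_1\sigma_1)+c/\sigma_1+l(\sigma),\qquad l\text{ affine}.$$
Its size is $m$ plus the binary size of its coefficients.

**Lemma 3.** Let finitely many tests and a rational $\epsilon\in(0,1)$ be given, of total size $L$. One can compute in polynomial time a rational $\kappa>0$ and a second-order record with $N=O(L)$, unit noise bounds and no prior, such that:

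- (a) if $\|\sigma-(1,0)\|_\infty\le10^{-5}$ and $G(\sigma)\le-\epsilon$ for all tests, then $\theta_\kappa(\sigma)\in\mathcal D_\theta$;
- (b) every point of $\mathcal D_\theta$ is within $\kappa\epsilon$ of some $\theta_\kappa(\sigma)$ with $\sigma_1\in[\frac12,2]$ and $G(\sigma)\le\epsilon$ for all tests.

The proof is given in the Appendix.

Write $\langle z\rangle=\operatorname{dist}(z,\mathbb Z)$. A *periodic constraint* is an inequality $\Gamma(s)\ge0$ on $s\in\mathbb R^2$, where $\Gamma$ has rational coefficients and the form
$$\Gamma(s)=\langle\alpha s_1+\beta\rangle^2+Q(s_1)+c\,s_2,\qquad\deg Q\le2 .$$
The choice $\alpha=\beta=0$ is allowed. Given $\Gamma_1,\dots,\Gamma_M$ with $M\ge1$, put
$$K_\delta=\{s:\|s\|_\infty\le1+\delta,\ \Gamma_j(s)\ge-\delta\text{ for all }j\}.$$

**Theorem 2.** Let $M$ periodic constraints and a rational $\delta\in(0,1)$ have total binary size $L$. One can compute in polynomial time

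- a second-order record with $N=O(ML)$, unit noise bounds and no prior, and
- a rational affine map $\Theta:\mathbb R^2\to\mathbb R^5$ that multiplies all Euclidean distances by one factor $\varrho>0$,

such that $\Theta(K_0)\subseteq\mathcal D_\theta$ and every point of $\mathcal D_\theta$ is within $\delta\varrho$ of $\Theta(K_\delta)$.

*Proof.* For a small rational $\mu$ chosen below, set
$$\sigma_1=1+5\mu s_1,\qquad\sigma_2=\mu(s_1+3s_2),\qquad\Theta(s)=\theta_\kappa(\sigma).$$
By (4), the partial derivatives of $\Theta$ are
$$\kappa\mu\,(-1,\tfrac12,0,-1,\tfrac92)\qquad\text{and}\qquad3\kappa\mu\,(-1,\tfrac12,0,-1,-\tfrac12).$$
They are orthogonal, and both have squared length $\varrho^2=\frac{45}2\kappa^2\mu^2$.

For each $\Gamma$, take the least $m\ge1$ with $2^{m-1}\ge2|\alpha|+|\beta|+1$, and put
$$\phi=1+2^{-m}+2^{1-m}(\alpha s_1+\beta).$$
If $|s_1|\le2$, then $\phi\in(0,2)$ and $\operatorname{dist}(\phi,Z_m)=2^{1-m}\langle\alpha s_1+\beta\rangle$. In this range,
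$$-2^{1-2m}\big(\Gamma(s)+\delta/2\big)=F_m(\phi)+c's_1^2+l'(s),\tag{5}$$
where the constant $c'$ and the affine function $l'$ do not depend on $\mu$.

On the right of (5), replace $s_1^2$ by
$$\frac{s_1^2}{\sigma_1}=\frac{\sigma_1-2+1/\sigma_1}{25\mu^2}.$$
The result is a test $G$. For $|s_1|\le2$ and $\mu\le10^{-6}$, it differs from (5) by at most $80|c'|\mu$. Add the four affine tests $\pm s_i-1-\delta/2$.

Let $\epsilon$ be the least of the numbers $2^{1-2m}\delta/4$. Choose $\mu=2^{-O(L)}\le10^{-6}$ so that every $80|c'|\mu\le\epsilon$, and apply Lemma 3 with tolerance $\epsilon\mu$.

On $K_0$ all tests are at most $-\epsilon$, so (a) gives $\Theta(K_0)\subseteq\mathcal D_\theta$. Conversely, suppose that all tests are at most $\epsilon$. The affine tests give $\|s\|_\infty\le1+\delta$, and then (5) gives $\Gamma(s)\ge-\delta$. Since $\kappa\epsilon\mu\le\delta\varrho$, part (b) completes the proof. ∎

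### C. The conditional Chebyshev center

We first prove the upper bounds.

**Proposition 1.** For linear models of fixed order, Problem C is in $\Sigma_2^p$. It is in $\mathsf{coNP}$ when $\mathcal M$ is explicit and known to be closed and convex. Problem R with $\mathcal M=\mathcal D_\theta$ is in $\mathsf{NP}$.

*Proof.* For fixed $\theta$, conditions (1)–(2) define a bounded polyhedron in $(x,w)\in\mathbb R^{2N}$, with coefficients affine in $\theta$. It is nonempty exactly when some set $I$ of $2N$ constraints is nonsingular and its basic solution satisfies all the others. By Cramer's rule, this condition and the prior define an explicit set $\mathcal D_I$. Since $\ell$ is fixed, its description can be computed in polynomial time by interpolation. We have $\mathcal D_\theta=\bigcup_I\mathcal D_I$.

For Problem R, guess $I$ and apply Theorem 1 to $\mathcal D_I$.

For Problem C, fact (F1) gives a description of polynomial size of each set
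$$\mathcal C_I=\{\theta:\|\theta-\nu\|_2^2\le J_0\text{ for all }\nu\in\mathcal D_I\}.$$
The question is whether $\mathcal M\cap\bigcap_I\mathcal C_I$ is nonempty. If it is, (F2) provides a point of polynomial size. Guess this point, together with a basis proving its feasibility if $\mathcal M=\mathcal D_\theta$. Then check membership in $\mathcal C_I$ universally over $I$.

Finally, let $\mathcal M$ be closed, convex and nonempty. By Helly's theorem, the answer is negative exactly when there are $\ell+1$ feasible points such that no $\theta\in\mathcal M$ is within squared distance $J_0$ of all of them. After guessing their bases, this is decided by (F1). ∎

We are now in a position to prove the matching lower bounds.

**Theorem 3.** For second-order linear models with unit noise bounds and no prior:

1. Problem C is $\Sigma_2^p$-complete, both for $\mathcal M=\mathcal D_\theta$ and for $\mathcal M$ an explicit arc of a parabola given in the input.
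2. Problem C is $\mathsf{coNP}$-complete for $\mathcal M=\mathbb R^5$.
3. Problem R is $\mathsf{NP}$-complete for $\mathcal M=\mathcal D_\theta$.

In 1 and 2, hardness holds with $\mathcal D_\theta$ nonempty and bounded. The statements extend to each fixed order $n>2$ under the prior $a_i=b_i=0$ for $i>2$.

*Proof.* Let $\varphi(\mathbf x,\mathbf y)$ be as in (F3). We place the assignments $\mathbf x$ along a short arc, and the satisfying pairs $(\mathbf x,\mathbf y)$ near the antipodes of those points.

*Step 1: the constraints.* Assign the first odd primes $\pi_v$ to the variables $v$, and put
$$P=2\prod_v\pi_v,\qquad R=100P^2,\qquad\zeta=\frac1{40P^2},\qquad j=\frac{Rs_1}\zeta,\qquad\chi(s_1)=1-\frac{s_1^2}2 .$$
First impose
$$\langle j-\tfrac12\rangle^2\ge\tfrac14,\qquad\langle j/R-\tfrac12\rangle^2\ge(\tfrac12-P/R)^2,\qquad\pm j\le RP+P.\tag{6}$$
These say that $j=Ri+i'$ for integers $i,i'\in[-P,P]$. In particular,
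$$|s_1-\zeta i|\le\zeta/100,\qquad|s_1|\le2\zeta P.$$
Next impose
$$\pm s_2\le\chi,\qquad\langle j/2\rangle^2\ge\frac{\chi-s_2}8,\qquad\langle(j-1)/2\rangle^2\ge\frac{\chi+s_2}8.\tag{7}$$
These give $s_2=\chi$ for even $j$ (*upper points*) and $s_2=-\chi$ for odd $j$ (*lower points*).

For a variable of $\mathbf x$, put $d_v=i$ and $\lambda_v=1/(R\pi_v)$. For a variable of $\mathbf y$, put $d_v=i'$ and $\lambda_v=1/\pi_v$. In both cases $\lambda_vj\equiv d_v/\pi_v$ modulo one, with error at most $1/(300P)$.

Declare $v$ true when $\pi_v\nmid d_v$. This defines assignments $\mathbf x(i)=\mathbf x(-i)$ and $\mathbf y(i')$. By the Chinese remainder theorem, every $\mathbf x$ occurs, and every $\mathbf y$ occurs with $i'$ odd.

For each clause, and each tuple of residues $c_v$ modulo $\pi_v$ that falsifies it, impose
$$\Big\langle\frac{j-1}2+\sum_{v\text{ in the clause}}\Big(\lambda_vj-\frac{c_v}{\pi_v}\Big)\Big\rangle^2\ge\frac1{4P^2}.\tag{8}$$
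There are polynomially many such constraints. Modulo one, the argument in (8) is within $1/(100P)$ of
$$\frac{j-1}2+\sum_v\frac{d_v-c_v}{\pi_v}.$$
This number is a multiple of $1/P$. It is an integer exactly when $j$ is odd and $d_v\equiv c_v$ for all $v$ in the clause.

Thus $K_0$ consists of all upper points and of those lower points for which $\varphi(\mathbf x(i),\mathbf y(i'))$ holds.

*Step 2: the record.* Apply Theorem 2 with $\delta=(10RP)^{-2}$. On $K_\delta$, the first constraint in (6) gives $\langle j\rangle\le2\delta$. The other constraint functions in (6) and (8) are 2-Lipschitz in $j$, and at integers they take values in $(RP)^{-2}\mathbb Z$. Since $5\delta<(RP)^{-2}$, these constraints hold exactly after $j$ is rounded. It follows from (7) that $K_\delta$ lies within $20\delta$ of $K_0$. Consequently,
$$\Theta(K_0)\subseteq\mathcal D_\theta\subseteq\{\theta:\operatorname{dist}(\theta,\Theta(K_0))\le\varrho\zeta^2/100\}.\tag{9}$$

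*Step 3: the distances.* The squared distance between $(a,\chi(a))$ and $(b,-\chi(b))$ is
$$4-(a+b)^2+\tfrac14(a^2+b^2)^2 .$$
For $|a|,|b|\le2\zeta P$, the last term is at most $\zeta^2/100$. Points on the same arc are less than one apart. Put $J_K(s)=\max_{s'\in K_0}\|s-s'\|_2^2$ and $s^i=(\zeta i,\chi(\zeta i))\in K_0$.

- If $\varphi(\mathbf x(i),\cdot)$ is unsatisfiable, every lower point has $|\zeta i+b|\ge0.99\zeta$. Hence $J_K(s^i)\le4-0.9\zeta^2$.
- If it is satisfiable, some lower point has $|\zeta i+b|\le0.01\zeta$. Hence $J_K(a,\chi(a))\ge4-0.3\zeta^2$ whenever $|a-\zeta i|\le\zeta/2$.
- At every lower point, $J_K\ge4-0.3\zeta^2$, because all upper points are present.

By (9), passing between $\Theta(K_0)$ and $\mathcal D_\theta$ changes these squared distances by less than $0.1\zeta^2\varrho^2$. Take $J_0=(4-0.6\zeta^2)\varrho^2$, and take either
$$\mathcal M=\mathcal D_\theta\qquad\text{or}\qquad\mathcal M=\{\Theta(a,\chi(a)):|a|\le\zeta P\}.$$
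In both cases Problem C has a positive answer exactly when some $\varphi(\mathbf x,\cdot)$ is unsatisfiable. This proves hardness in 1.

*Step 4: the other statements.* Let $\varphi$ have no $\mathbf x$-variables. If it is unsatisfiable, there are only upper points, and $J_c(\Theta(0,1))\le\varrho^2/4$. Otherwise two feasible points are more than $1.9\varrho$ apart, and $J_c>0.9\varrho^2$ everywhere. This proves hardness in 2.

Now add the constraint $s_2\le0$. By the rounding in Step 2, the new FPS is nonempty exactly when $\varphi$ is satisfiable. Taking for $J_0$ an upper bound of $J_r$ on a box containing the FPS proves hardness in 3.

For $n>2$, impose the stated prior and prepend $n-2$ arbitrary samples. Membership follows in all cases from Proposition 1. ∎

The next result applies to any first stage, whatever representation it uses and however long it takes to compute.

**Corollary 4.** Consider second-order records with nonempty bounded FPS. Suppose that, for every such record of size $L$ and every $b$, some Boolean circuit of size polynomial in $L+b$ evaluates $J_c$ to within $2^{-b}$ at all rational points of size at most $b$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.

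*Proof.* Fix a language in $\mathsf{NP}$ and an input length. The Cook–Levin theorem gives a 3-CNF formula of polynomial size such that $\mathbf x$ is in the language exactly when $\varphi(\mathbf x,\cdot)$ is satisfiable. Build the record of Theorem 3 for this formula.

Given $\mathbf x$, Chinese remaindering produces an $i$ with $\mathbf x(i)=\mathbf x$. By Step 3, the value $J_c(\Theta(s^i))$, known to within $0.1\zeta^2\varrho^2$, decides membership. Both the point and the accuracy have polynomial size. ∎

**Remark 2.** These lower bounds concern exact computation, or accuracy specified by a number of bits. The records have exponentially large signal-to-noise ratios, and their feasible models nearly cancel a pole and a zero at $1/4$. No claim is made about typical data.

### D. First-order models

Order two cannot be lowered in Theorem 3 unless $\mathsf{NP}$ has quasi-polynomial algorithms. The proof counts computation paths by sign patterns, as in [23].

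**Proposition 2.** For the first-order linear model, $\mathcal D_\theta$ is a union of $N^{O(\log N)}$ sets, each defined by the prior and by $N^{O(1)}$ polynomials of degree $O(N)$. These sets can be listed, and Problems R and C decided, in quasi-polynomial time.

*Proof.* Let $\mathcal R_t(\theta)$ be the image of the admissible rectangle for $(w_t,x_t)$ under the map
$$(w,x)\mapsto(w-b_0x,\ -a_1w+b_1x).$$
Conditions (1)–(2) are solvable exactly when there are scalars $v_1,\dots,v_{N+1}$ with $(v_t,v_{t+1})\in\mathcal R_t(\theta)$ for all $t$.

Use Fourier–Motzkin elimination to describe each $\mathcal R_t$ by inequalities, and then to compose these relations along a balanced binary tree. Remove redundant inequalities after each composition. If two relations have at most $k\ge4$ inequalities each, their composition is the projection of a polytope in $\mathbb R^3$ with at most $2k$ facets. It therefore has at most $4k$ vertices and at most $4k$ irredundant inequalities.

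All systems thus have $N^{O(1)}$ inequalities. Their coefficients are polynomials in $\theta$ whose degrees at most double at each level. Hence they have degree $O(N)$ and polynomial bit size.

The computation branches only on signs of coefficients, for elimination, and on signs of minors of order at most three, for redundancy by Farkas' lemma. The tests at one level form a bounded number of batches of polynomial size, each determined by earlier outcomes. Since $\theta\in\mathbb R^3$, each batch has $N^{O(1)}$ realizable sign patterns. There are therefore $N^{O(\log N)}$ computation paths, which (F1) enumerates.

The accepting paths give the required sets. Applying (F1) to their union, and Theorem 1 to $J_r$, decides both problems. ∎

## IV. ILLUSTRATIVE EXAMPLES

*Example 1.* The difference between orders one and two is visible without complexity assumptions. Apply Theorem 2 to the single constraint $\langle2^ks_1-\frac12\rangle^2\ge\frac14$, with $\delta=2^{-k-4}$. Then $N=O(k)$, and $K_0$ consists of $2^{k+1}+1$ parallel segments spaced $2^{-k}$ apart. The FPS contains their images and lies within $2^{-k-2}\varrho$ of them. It therefore has $2^{\Omega(N)}$ connected components. By Proposition 2 and the usual component bound in fixed dimension [21, Ch. 7], a first-order FPS with no prior has at most $N^{O(\log N)}$.

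*Example 2.* The hypothesis on $f$ in Theorem 1 cannot simply be dropped. Let
$$f=\theta\big((x_t-x_{t-1})^2-w_{t-1}^2\big)^2 .$$
Take noise-free positive integer outputs $y_1,\dots,y_N$, and $u=0$. Put $\Delta\xi_1=\Delta\xi_N=0$, and let the other input bounds equal $\sum_ty_t$. For a sufficiently small $\theta>0$ of polynomial size, $0\le f\le1$ throughout the noise box. Hence
$$J_r(\theta)\le\sum_{t\ge2}y_t^p,$$
with equality exactly when one can have $x_t-x_{t-1}=\pm y_{t-1}$ for all $t$. This is the Partition problem for $y_1,\dots,y_{N-1}$. Exact evaluation of $J_r$ is therefore $\mathsf{NP}$-hard for this model.

## V. CONCLUSIONS

We have shown that the two estimators unified in [1] have very different complexity for linear errors-in-variables models of fixed order at least two. Over explicit classes, robust projection has an exact polynomial-time two-stage solution, whereas the Euclidean conditional center problem is $\Sigma_2^p$-complete. The latter remains $\Sigma_2^p$-complete when the estimate must be feasible. We have not determined whether the first-order problem is polynomial, or whether the hardness persists when all feasible models are bounded away from pole-zero cancellation.

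## APPENDIX

### Proof of Lemma 3

We build a record with constant noise bound $\Delta$; dividing all signals by $\Delta$ then gives unit bounds. Three constants are chosen in turn: $\Delta\ge1$, then $\kappa\le1/100$, then an integer $T$. Below, $O(1)$ and $O(\kappa)$ hide factors $2^{O(L)}$ that do not depend on $\kappa$ or $T$. A suitable $\kappa=2^{-O(L)}$ thus makes every $O(\kappa)$ term smaller than $\epsilon/10$.

Add two *auxiliary tests*, with
$$m=1,\qquad\phi_0=\phi_1=c=0,\qquad l=\pm(\sigma_2-\sigma_1)-3 .$$
They are below $-1$ throughout the region in (a).

**Step 1: the record.** We specify sequences $r_t,g_t$ and labels $\iota^W_t,\iota^X_t\in\{-1,0,1\}$. All are zero unless stated otherwise.

Each test occupies a *window* with local times $0,\dots,d+1$, where $d=m+3$. Its labels are:

| $t$ | $0$ | $1$ | $2$ | $3,\dots,d-1$ | $d$ | $d+1$ |
|---|---|---|---|---|---|---|
| $\iota^W_t$ | $+1$ | $-1$ | $0$ | $+1$ | $-1$ | $+1$ |
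| $\iota^X_t$ | $+1$ | $+1$ | $0$ | $-1$ | $-1$ | $-1$ |

Put $r_t=1$ for $3\le t\le d-2$, and
$$r_{d-1}=1-\phi_0,\qquad g_{d-1}=-\phi_1,\qquad r_d=-\kappa c .$$
With $\phi=\phi_0+\phi_1\sigma_1$, choose $g_1,g_2,r_2$ so that, identically in $\sigma$,
$$(\tfrac14\sigma_2-\tfrac12\sigma_1)g_1+(\sigma_2-\sigma_1)g_2+\tfrac32-r_2=4^m\big(\phi_1\sigma_2-2\phi+2-l(\sigma)\big).\tag{10}$$
This is possible because the two linear forms on the left are independent. For the auxiliary tests, $g_1=0$ and $g_2=\mp4$.

The record starts with $T+1$ idle samples, on which the labels, $r$ and $g$ vanish. Next comes a *calibration* sample $t_0=T+2$, with $g_{t_0}=-r_{t_0}=10^3\Delta$, and then the windows. Five idle samples follow the calibration sample and each window.

Write
$$E(w,x)=(q-\tfrac12)w-(q+\tfrac12)x .$$
Define $\bar u$ and $\bar y$ by
$$\kappa\bar u=(q-\tfrac14)g,\qquad E(\bar y,\bar u)=-r,\qquad\bar y_1=0 .$$
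The recursion for $\bar y$ is stable. Hence some $U=2^{O(L)}$, independent of $T$, bounds all $|\bar u_t|+2\Delta$ and $|\bar y_t|+2\Delta$. Choose $T=O(L)$ so that $H=2^T\ge48U^2/\kappa^2$.

Define $u^*,y^*$ by starting from $u^*_t=0$, $y^*_t=H2^{-t}$ and adding $H$ to each of $u^*_{N-1}$, $y^*_{N-1}$ and $y^*_N$. The record is
$$u=u^*+\bar u+\Delta\iota^X,\qquad y=y^*+\bar y+\Delta\iota^W .$$
It has $O(L)$ samples and is computable in polynomial time.

**Step 2: reduced equations.** Write the true signals as
$$x=u^*+\bar u+X,\qquad w=y^*+\bar y+W.$$
The noise bounds imply $|W_t|,|X_t|\le2\Delta$ and the *sign conditions*
$$\iota^W_tW_t\ge0,\qquad\iota^X_tX_t\ge0 .$$
Conversely, the sign conditions and $|W_t|,|X_t|\le\Delta$ imply the noise bounds.

For any $\theta$ and $1\le t\le N-2$,
$$(Ay^*-Bu^*)_t=HA(\tfrac12)2^{-t}+H(1-b_0)\mathbf 1_{t=N-3}+H(1+a_1-b_1)\mathbf 1_{t=N-2}.\tag{11}$$
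The plane (4) is given by $A(\frac12)=0$, $b_0=1$ and $b_1=1+a_1$, so (11) vanishes on it. For a model in this plane, the remaining residual is
$$\rho:=A(\bar y+W)-B(\bar u+X)=(q-\gamma)\big(E(W,X)-r\big)-\sigma_1(q-\tfrac14)g-\kappa\sigma_1X.\tag{12}$$

For $\sigma_1>0$, put $v=W-X$ and define $h$ by
$$E(W,X)_t=v_{t+1}-\tfrac12v_t-X_t=r_t+\sigma_1g_t+\kappa\sigma_1h_t.\tag{13}$$
Substitution in (12) gives
$$h_{t+1}=\gamma h_t+X_t+\sigma_2g_t+\rho_t/(\kappa\sigma_1).\tag{14}$$
At the two ends of a window, (13) reads
$$\begin{aligned}W_1-X_1-\tfrac12(W_0+X_0)&=\kappa\sigma_1h_0,\\W_{d+1}-X_{d+1}-\tfrac12(W_d+X_d)&=\kappa\sigma_1(h_d-c/\sigma_1).\end{aligned}\tag{15}$$
Under the sign conditions, all four terms on the left are nonpositive in the first line and nonnegative in the second. Thus
$$h_0\le0,\qquad h_d\ge c/\sigma_1.\tag{16}$$

**Step 3: the window identity.** Suppose that, in one window,
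$$\sigma,\ h_t=O(1),\qquad\rho_t/(\kappa\sigma_1),\ W_0,\ X_0,\ W_1,\ X_1,\ v_d=O(\kappa).\tag{17}$$
Put
$$\Lambda_z(v,h)=h+(z-2)v+2-\tfrac12z^2 .$$
By (13)–(14), up to $O(\kappa)$ we have $v_2=\sigma_1g_1$ and $h_2=h_0/16+\sigma_2g_1$. The variable $X_2$ cancels in $h_3-v_3$. Therefore $\Lambda_1(v_3,h_3)$ equals $h_0/64$ plus the left side of (10), up to $O(\kappa)$.

Up to $O(\kappa)$, each step $t=3,\dots,d-1$ applies the map
$$(v,h)\mapsto(v',h')=(\tfrac12v+X+1,\ \tfrac14h+X),$$
provided the output of the last step is read as $(v_d+\phi,\ h_d+\phi_1\sigma_2)$. With $W=v+X$, direct expansion gives
$$4\Lambda_{1+z/2}(v',h')=\Lambda_z(v,h)+2zX,\qquad4\Lambda_{1-z/2}(v',h')=\Lambda_z(v,h)-2zW.\tag{18}$$

Start from $z_3=1$ and choose any sequence $z_{t+1}=1\pm z_t/2$. Put $Y_t=-X_t$ at a plus sign and $Y_t=W_t$ at a minus sign. All $z_t$ lie in $(0,2)$, and $z=z_d$ ranges over exactly $Z_m$. Iterating (18) and using (10), we obtain
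$$z\phi-\tfrac12z^2+\frac c{\sigma_1}+l(\sigma)=4^{-d}h_0-\Big(h_d-\frac c{\sigma_1}\Big)-2\sum_{t=3}^{d-1}4^{t-d}z_tY_t+O(\kappa).\tag{19}$$
The maximum of the left side over $z\in Z_m$ is $G(\sigma)$.

**Step 4: proof of (a).** We construct a solution of (13)–(14) with $\rho=0$, starting from $(v,h)=(0,0)$.

On idle samples, these equations form a linear system with state $(v,h)$ and input $X$. Its controllability determinant has modulus $|\gamma-\frac12-\kappa\sigma_1|\ge\frac15$. Two idle samples therefore bring any state to zero, with $|W|,|X|\le10\|(v,h)\|_\infty$.

Take $X_{t_0}=0$. The calibration sample produces the state $10^3\Delta(\sigma_1-1,\sigma_2)$, of norm at most $\Delta/100$, which can be removed within the noise bounds.

Enter each window with $v_0=h_0=0$. Prescribe $v_1=0$, $v_2=\sigma_1g_1$, $v_d=0$ and, backwards,
$$v_{d-1}=2|\phi-1|+\epsilon/2,\qquad v_t=2|v_{t+1}-1|+\epsilon/2\quad(3\le t\le d-2).$$
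For $t=0,\dots,d-1$, solve (13) for $X_t$ and (14) for $h_{t+1}$. Then $W_0=X_0=W_1=X_1=0$, condition (17) holds, and
$$\min(W_t,-X_t)=\epsilon/4+O(\kappa)>0,\qquad3\le t\le d-1 .$$

In (19), choose the signs so that $Y_t$ is this minimum. Since $\sum_t4^{t-d}\le\frac13$, we get
$$h_d-c/\sigma_1\ge-G(\sigma)-\epsilon/3-O(\kappa)>0 .$$
Put $X_d=X_{d+1}=0$. Then $W_d=0$, and $W_{d+1}>0$ by (15). All sign conditions hold, and the following idle samples return the state to zero.

The values of $W$ and $X$ used for the windows and their resets are bounded by $2^{O(L)}$, independently of $\Delta$ and $\kappa$. We choose $\Delta$ above this bound. This proves (a).

**Step 5: proof of (b).** Let $\theta\in\mathcal D_\theta$, with corresponding $W$ and $X$, and put $n_\theta=1+\|\theta\|_1$.

*The model is close to the plane.* The model equations at $t=1$, $N-3$ and $N-2$, together with (11), give
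$$|A(\tfrac12)|,\ |1-b_0|,\ |1+a_1-b_1|\le2Un_\theta/H .$$
Adjusting $a_2,b_0,b_1$ therefore yields a point $\theta'=\theta_\kappa(\sigma)$ with $\|\theta-\theta'\|_1\le6Un_\theta/H$. For $T\le t\le N-4$, its residual (12) satisfies $|\rho_t|\le8U^2n_\theta/H$.

Put $S=1+|\gamma|+|\sigma_1|$. Then $n_\theta\le2n_{\theta'}\le6S$. By the choice of $H$,
$$\|\theta-\theta'\|_1\le\kappa^2S,\qquad|\rho_t|\le\kappa^2S\quad(T\le t\le N-4).\tag{20}$$

*Bounds on $\sigma_1$ and $\gamma$.* Evaluate (12) at $t_0-1$ and $t_0$. Since $|E(W,X)|\le6\Delta$ and $|X|\le2\Delta$, we obtain
$$|1-\sigma_1|\le S/100,\qquad|\sigma_1/4-\gamma|\le S/100 .$$
It follows that $S\le2.4$, $|\sigma_1-1|\le0.03$ and $|\gamma-\frac14|\le0.03$. In particular, (16) applies, and the last term of (14) has modulus at most $4\kappa$.

*Bound on $\sigma_2$.* In the auxiliary windows, (14) and (16) give
$$0\le h_4\le3\Delta\mp4\gamma\sigma_2 .$$
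Hence $|\sigma_2|\le4\Delta$.

*The tests.* In every window, (14) now gives $h_t=\gamma^th_0+O(1)$ for $0\le t\le d$. The two inequalities in (16) bound $h_0$ from both sides, so all these $h_t$ are $O(1)$. The terms on the left of each line of (15) have a common sign, so each of them is $O(\kappa)$. Thus (17) holds.

By (16) and the sign conditions, the first three terms on the right of (19) are nonpositive for every $z\in Z_m$. Therefore $G(\sigma)\le\epsilon$. Finally, (20) gives $\|\theta-\theta'\|_2\le3\kappa^2\le\kappa\epsilon$. ∎
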